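# THE INTERIOR CHARACTERISTIC VECTORS TO WHICH KARUSH'S ITERATION CAN CONVERGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a real symmetric matrix and $s>1$ an integer. Karush [9] studied the following iteration, now called the restarted Lanczos method. From a vector $x^i$ form the space spanned by $x^i,Ax^i,\dots,A^{s-1}x^i$. Each characteristic vector of $A$ relative to this space (each Ritz vector) can be scaled to the form $x^i+\eta^i$ with $(x^i,\eta^i)=0$. Take one of them as $x^{i+1}$. Karush proved that if the lowest is always taken, then $x^i$ converges, in direction and in length, to the lowest characteristic vector present in $x^0$. This holds however small $s$ may be, and it holds equally for the highest vector.

His formulas cover all $s$ choices, and we ask which other characteristic vectors can be obtained from them. We allow any choice at any step, even one made with full knowledge of $A$. A characteristic value will be called *accessible* if the initial vectors from which some succession of choices makes $x^i$ converge to a corresponding characteristic vector do not form a set of measure zero.

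We shall give a criterion for accessibility which is exact apart from a case of equality. For finely spaced spectra it leads to a band structure. Let the extreme characteristic values be $\pm1$, and put $m=s-1$. There is a set $E_m\subset(-1,1)$, independent of $A$, which is the union of $2m-1$ closed intervals, or *bands*. Once the spectrum is sufficiently fine, every characteristic value in a given compact set interior to a band is accessible, and none in a given compact subset of $(-1,1)\setminus E_m$ is accessible. This is Theorem 4 of §6. For $s=2$ the set is the single point $0$. For $s=3$ it is, to three decimals,

$$[-0.707,-0.677]\ \cup\ [-0.122,\,0.122]\ \cup\ [0.677,\,0.707].$$

The bands are disjoint at least up to $s=89$. For very large $s$ they overlap, except near the ends of the spectrum. They never extend beyond $\pm\cos(\pi/2m)$. We also exhibit a spectrum of $n$ points for which the second characteristic vector requires $s>n/6$, although $s=2$ suffices for the first.

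Arithmetic is exact throughout, and convergence means convergence of the vectors $x^i$ themselves, as in Karush's main theorem. This includes every sequence whose angles with the characteristic vector are square-summable, and hence all geometric convergence. We do not exclude slower convergence in direction alone, or a close approach at some finite step. The band restriction extends to a fixed number of vectors retained at each restart, provided their characteristic values have bounded variation and distinct limits.

It is useful to set these results beside earlier ones. The extensions of Karush's theorem by Sorensen [13] and Aishima [1], the estimates for the restarted method in Knyazev [10], and the asymptotic analysis of Zhuk [15] concern the ends of the spectrum. Ritz vectors are known to be unreliable in the interior, and Morgan [11] proposed a different extraction for that reason. We know of no earlier determination of the interior values to which the restarted iteration can converge.

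Our method rests on the two-step cycles found by Akaike [2] and Forsythe [7] in restarted gradient methods for linear systems; see also [12]. For those methods, convergence of the restart polynomials and local attraction to suitable cycles are due to Zhuk (see the account in [4, §1.3]). The first part of the proof of Theorem 1 adapts the argument of Colbrook, Stepaniants and Townsend [4, Lemma 2.1], and the last part of the proof of Theorem 2 is an analogue of Zhuk's local result.

**2. Chains.** The iteration stays in the smallest invariant subspace containing $x^0$. We may therefore suppose that the spectrum $\Lambda$ consists of $n$ simple values, and we assume $n>s$. Let $y_\lambda$ be a unit characteristic vector for $\lambda\in\Lambda$, and write $x(\lambda)=(x,y_\lambda)$.

Suppose no $x(\lambda)$ vanishes. Let $p$ be the monic orthogonal polynomial of degree $s$ for the weights $x(\lambda)^2$. By [9, §3], its roots $\theta_1<\dots<\theta_s$ are the characteristic values relative to the span of $x,\dots,A^{s-1}x$, and they lie between $\min\Lambda$ and $\max\Lambda$. The corresponding vectors are $q_a(A)x$, where $q_a=p/(\lambda-\theta_a)$. They are mutually orthogonal, so Lagrange interpolation at the $\theta_a$ gives

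$$|f(\theta_a)|\,|q_a(A)x|\le |q_a(\theta_a)|\,|f(A)x|\qquad(\deg f<s).\tag{1}$$

Write $s=m+r$ with $m,r\ge1$. At step $i$ we retain any $r$ roots $\nu_1^i<\dots<\nu_r^i$ of the polynomial $p_i$ belonging to $x^i$, and write

$$p_i=\omega_iP_i,\qquad \omega_i(\lambda)=\prod_{a=1}^r(\lambda-\nu_a^i).$$

The next vector $x^{i+1}$ is a nonzero multiple of $P_i(A)x^i$. We call such a sequence a *chain*, and call it *regular* if no $x^i(\lambda)$ vanishes. For general $r$ this is the implicitly restarted Lanczos method with exact shifts [13]. For $r=1$ it is the iteration of §1, and we then scale so that $x^{i+1}=x^i+\eta^i$. The word *accessible* always refers to $r=1$.

**LEMMA 1.** *For almost every $x^0$, every chain starting at $x^0$ is regular.*

*Proof.* Scalar factors are immaterial here. The $\theta_a$ are smooth functions of the coordinates $\ell(\lambda)=\log|x(\lambda)|$. Let $e_a$ be the unit vector along $q_a(A)x$. Since $\theta_a$ is a stationary value of the Rayleigh quotient on the subspace,

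$$\frac{\partial\theta_a}{\partial\ell(\lambda)}=2(\lambda-\theta_a)\,e_a(\lambda)^2.$$

Also $(A-\theta_a)e_a=c_a\,p(A)x$ with $c_a\neq0$, and $p(A)x\neq0$ because $n>s$. Thus the gradient of $\theta_a$ never vanishes. The set on which some $\theta_a$ lies in $\Lambda$ is therefore closed and of measure zero.

Off this set, discarding the roots with indices in a fixed set $J$ is the map

$$\ell(\lambda)\longmapsto\ell(\lambda)+\sum_{b\in J}\log|\lambda-\theta_b|.$$

By the identity $\det(I+UV)=\det(I+VU)$, its Jacobian is the determinant of order $m$ with entries

$$\delta_{ab}-2\sum_\lambda\frac{\lambda-\theta_a}{\lambda-\theta_b}\,e_a(\lambda)^2=\delta_{ab}-2\frac{c_a}{c_b}(e_a,e_b)=-\delta_{ab}\qquad(a,b\in J).$$

Hence inverse images of null sets are null. There are only countably many finite successions of choices, and the lemma follows. (Gu [8] uses a constant Jacobian of this kind for gradient methods.)

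**LEMMA 2.** *Let $r=1$. If $x^i$ converges, then $\sum|\nu^{i+1}-\nu^i|<\infty$. If $\sum\sin^2\angle(x^i,y_\lambda)<\infty$, then $x^i$ converges to a nonzero multiple of $y_\lambda$.*

*Proof.* Let $\vartheta_i<\pi/2$ be the angle between $x^i$ and $x^{i+1}$. Then $|x^{i+1}|=|x^i|\sec\vartheta_i$, so the lengths converge exactly when $\sum\sin^2\vartheta_i<\infty$. This gives the second statement.

The Rayleigh quotient of $x^i$ is $\nu^{i-1}$. It is a weighted mean of the roots of $p_i$, in which $\nu^i$ has weight $\cos^2\vartheta_i$. Hence $|\nu^{i-1}-\nu^i|\le2\|A\|\sin^2\vartheta_i$, which gives the first statement.

**3. A necessary condition.** Let $S$ be a compact set of real numbers. A real polynomial $Q$ of degree $2m$ is *admissible for $S$* if

(i) $|Q|\le1$ on $S$;

(ii) $Q=1$ at points $z_0<z_1<\dots<z_m$ of $S$, and $Q$ has a zero in each interval $(z_{j-1},z_j)$.

Each of these intervals then contains exactly two zeros, counted with multiplicity, and $Q$ has no others. Thus $Q>1$ outside $[z_0,z_m]$, so that $z_0=\min S$ and $z_m=\max S$.

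**THEOREM 1.** *Suppose a regular chain satisfies*

$$\sum_i|\nu_a^{i+1}-\nu_a^i|<\infty\qquad(a=1,\dots,r),\tag{2}$$

*and the limits $\nu_a=\lim_i\nu_a^i$ are distinct. Then there is a polynomial $Q$, admissible for $S=\Lambda\setminus\{\nu_1,\dots,\nu_r\}$, such that $|Q(\nu_a)|\ge1$ for every $a$.*

*Proof.* Scale so that $x^{i+1}=P_i(A)x^i$, and let $\omega=\lim\omega_i$. We consider only $i$ so large that $\omega\omega_i>0$ on $S$. Define $N_i>0$ and positive weights $\rho_i$ on $S$, of sum one, by

$$N_i\,\rho_i(\lambda)=\omega(\lambda)\,\omega_i(\lambda)\,x^i(\lambda)^2.$$

Write $\langle f\rangle_i=\sum_Sf\rho_i$ and $h_i=\langle P_i^2\rangle_i$. The $h_i$ are bounded, and they are positive because $S$ has more than $m$ points. If $\deg g<m$, then $\omega g$ has degree less than $s$ and vanishes on $\Lambda\setminus S$. Its orthogonality to $p_i$ gives

$$\langle P_ig\rangle_i=0\qquad(\deg g<m).\tag{3}$$

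Put $\epsilon_i=\sum_a\bigl(|\nu_a^{i+1}-\nu_a^i|+|\nu_a^{i+2}-\nu_a^{i+1}|\bigr)$ and $Q_i=P_iP_{i+1}/h_i$. On $S$ the ratios $\omega_{i+1}/\omega_i$ and $\omega_{i+2}/\omega_{i+1}$ are $1+O(\epsilon_i)$. Hence

$$N_{i+1}\simeq h_iN_i,\qquad \rho_{i+1}\simeq \frac{P_i^2\rho_i}{h_i},\qquad \rho_{i+2}\simeq\frac{h_i}{h_{i+1}}Q_i^2\rho_i,\tag{4}$$

where $\simeq$ denotes equality up to a factor $1+O(\epsilon_i)$.

We first show that $Q_i$ converges. By (3), $\langle Q_i\rangle_i=1$. Put $D_i=\langle(Q_i-1)^2\rangle_i$. Then $1+D_i=\langle Q_i^2\rangle_i$, and (4) gives

$$\log(1+D_i)=\log h_{i+1}-\log h_i+O(\epsilon_i).$$

On summing, we find that $\sum D_i<\infty$ and that $h_i$ tends to a limit $h>0$.

Let $\|g\|$ be a fixed norm on polynomials of degree less than $m$. There is a constant $c>0$ with $\langle g^2\rangle_i\ge c\|g\|^2$ for all large $i$. Otherwise some limit point of the $\rho_i$ would be carried by fewer than $m$ points. Since $P_i$ minimizes $\langle P^2\rangle_i$ among monic polynomials of degree $m$, a subsequence of the $h_i$ would then tend to zero.

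Now take $g=P_i-P_{i+2}$. By (3) and (4),

$$\langle g^2\rangle_{i+2}=\langle P_ig\rangle_{i+2}=\frac{h_i}{h_{i+1}}\langle P_igQ_i^2\rangle_i+O(\epsilon_i\|g\|).$$

Substitute $Q_i^2=(Q_i-1)^2+2Q_i-1$. The first term contributes $O(D_i\|g\|)$, and the last contributes zero. For the middle term,

$$\langle P_igQ_i\rangle_i=\langle P_{i+1}g\rangle_{i+1}+O(\epsilon_i\|g\|)=O(\epsilon_i\|g\|).$$

Thus $\|P_{i+2}-P_i\|=O(D_i+\epsilon_i)$, which is summable. It follows that

$$P_{2i}\to P,\qquad P_{2i+1}\to\tilde P,\qquad Q_i\to Q=P\tilde P/h.$$

We next show that $Q$ is admissible. For $\lambda\in S$ we have $0<\rho_i(\lambda)\le1$ and $\rho_{i+2}(\lambda)/\rho_i(\lambda)\to Q(\lambda)^2$. This proves (i). Let $\rho$ be a limit point of the $\rho_{2i}$. Since $D_i\to0$, we have $Q=1$, and so $P\ne0$, on the support of $\rho$. By (3), $P$ is orthogonal with respect to $\rho$ to every polynomial of lower degree. It therefore changes sign $m$ times on the support, which proves (ii).

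Finally, fix $a$. Put $\tilde\omega_i=\omega_i/(\lambda-\nu_a^i)$ and $\zeta^i=\tilde\omega_i(A)x^{i+1}$. Inequality (1), with $x=x^i$ and $f=\tilde\omega_{i-1}$, gives

$$|\tilde\omega_{i-1}(\nu_a^i)|\,|\zeta^i|\le|\tilde\omega_i(\nu_a^i)P_i(\nu_a^i)|\,|\zeta^{i-1}|.$$

The two values of $\tilde\omega$ have the same nonzero limit, because the $\nu_a$ are distinct. Hence

$$\limsup|\zeta^i|^{2/i}\le|P(\nu_a)\tilde P(\nu_a)|=h\,|Q(\nu_a)|.$$

On the other hand, $\tilde\omega_i$ is bounded away from zero on $S$, so $|\zeta^i|^2\ge c'N_{i+1}$ with $c'>0$. By (4), $N_i^{1/i}\to h$. Therefore $|Q(\nu_a)|\ge1$, and the theorem is proved.

For points of $[-1,1]$ we write $\lambda=-\cos\phi$, with $0\le\phi\le\pi$, and call $\phi$ the *angle* of $\lambda$. We shall use the Bernstein–Szegő inequality [3, §5.1]: a real trigonometric polynomial $q$ of degree at most $N$, with $|q|\le M$, satisfies

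$$q'^2+N^2q^2\le N^2M^2.\tag{5}$$

**LEMMA 3.** *Let $S\subset[-1,1]$ contain $\pm1$, and let every point of $[0,\pi]$ be within $\delta$ of the angle of a point of $S$. If $Q$ is admissible for $S$ and $|Q(-\cos\phi)|\ge1$, where $0<\phi<\pi$, then*

$$m(\phi+2\delta)\ge\pi/2.$$

*Proof.* Put $q(t)=Q(-\cos t)$, $M=\max|q|$ and $\beta_0=\arcsin(1/M)$. By (5), the function $\beta=\arcsin(q/M)$ has Lipschitz constant $2m$. Within $\delta$ of a point where $|\beta|=\pi/2$ there is one where $|\beta|\le\beta_0$. Hence $\beta_0\ge\pi/2-2m\delta$.

We have $\beta(0)=\beta_0$ and $|\beta(\phi)|\ge\beta_0$. Since $0<Q<1$ between $-1$ and the least zero of $Q$, the function $\beta$ vanishes somewhere in $(0,\phi)$. Thus $2m\phi\ge2\beta_0$, and the lemma follows.

**COROLLARY.** *Let the characteristic values be $-\cos\bigl(j\pi/(n-1)\bigr)$, $j=0,\dots,n-1$. If the second lowest is accessible, then $s-1\ge(n-1)/6$.*

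To see this, apply Lemmas 1 and 2 and Theorem 1, and then Lemma 3 with $\phi=\delta=\pi/(n-1)$.

**4. A sufficient condition.** With strict inequality, the condition just found is also sufficient. The choices can then be made by a rule which requires no knowledge of the spectrum.

**THEOREM 2.** *Let $\lambda_*\in\Lambda$, $S=\Lambda\setminus\{\lambda_*\}$ and $m=s-1$. If $\lambda_*$ is accessible, then $|Q(\lambda_*)|\ge1$ for some $Q$ admissible for $S$. Conversely, suppose $|Q(\lambda_*)|>1$ for some such $Q$. Then there is a nonempty open set of initial vectors from which the choice of the shortest $\eta^i$ at every step makes $x^i$ converge geometrically to a multiple of $y_{\lambda_*}$.*

*Proof.* The first statement follows from Lemmas 1 and 2 and Theorem 1. For the second, we begin by modifying $Q$ so that

$$|Q|<1\quad\text{on } S\setminus Z,\qquad Z=\{z_0,\dots,z_m\}.\tag{6}$$

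A count of the zeros of $1-Q$ shows that the set where $Q<1$ consists of $m$ open intervals $V_1,\dots,V_m$. The facing endpoints of $V_j$ and $V_{j+1}$ are $z_j$ and a point $z_j^*$, in one order or the other, and these may coincide. Call $V_j$ *positive* if $Q$ takes negative values there, and *negative* if the minimum of $Q$ there is zero. For $0<j<m$ define $g_j$ as follows.

- If $V_j$ and $V_{j+1}$ have opposite signs, put $g_j=\lambda-z_j$. When both facing endpoints lie in $S$, first name them so that $z_j$ adjoins the positive interval.
- If both are positive and $z_j^*\ne z_j$, put $g_j=(\lambda-z_j)(\lambda-z_j')$, where $z_j'$ lies slightly beyond $z_j^*$ as seen from $z_j$.
- In the remaining cases put $g_j=(\lambda-z_j)^2$.

With the proper sign, $G=\pm(\lambda-z_0)(\lambda-z_m)\prod g_j$ has the sign of $V_j$ at all points of $V_j$ where $Q\le0$. It has degree at most $2m$, vanishes on $Z$, and is negative at each $z_j^*$ in $S\setminus Z$. For small $t>0$, therefore, $Q+tG$ is admissible, satisfies (6), and exceeds $1$ in modulus at $\lambda_*$. We call this polynomial $Q$, and we translate so that $\lambda_*=0$.

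Write $Q=P\tilde P/h$, where $h>0$ and $P,\tilde P$ are monic with one zero in each $(z_{j-1},z_j)$. With $\chi=\prod_{j=0}^m(\lambda-z_j)$, define weights carried by $Z$:

$$\sigma(z_j)=\frac{\tilde P(z_j)}{\chi'(z_j)},\qquad \tilde\sigma(z_j)=\frac{P(z_j)}{\chi'(z_j)}.$$

These are positive. For $\deg f\le m$, the sum $\sum f(z_j)/\chi'(z_j)$ is the coefficient of $\lambda^m$ in $f$, so both systems of weights have sum one. Since $P\tilde P=h$ on $Z$, the same identity shows that $P$ and $\tilde P$ are the orthogonal polynomials of degree $m$ for $\sigma$ and $\tilde\sigma$. Moreover,

$$P^2\sigma=h\tilde\sigma,\qquad \tilde P^2\tilde\sigma=h\sigma.\tag{7}$$

Describe a vector $x$ with $x(0)\ne0$ by a number $\varepsilon$ and weights $\rho$ on $S$, of sum one, where

$$\varepsilon\rho(\lambda)=\lambda^2x(\lambda)^2/x(0)^2.$$

Its monic polynomial $p$ of degree $m+1$ is determined by the linear equations

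$$p(0)+\varepsilon\sum_S\lambda^{-2}p\,\rho=0,\qquad \sum_S\lambda^{k-2}p\,\rho=0\quad(k=1,\dots,m).$$

At $(\rho,\varepsilon)=(\sigma,0)$ their only solution is $p=\lambda P$, and $P(0)\ne0$. Near this point, then, $p=(\lambda-\nu)\hat P$, where $\nu$ and $\hat P$ are smooth functions of $(\rho,\varepsilon)$ close to $0$ and $P$. Retaining $\nu$ gives the smooth map

$$\rho\mapsto\frac{\hat P^2\rho}{\sum\hat P^2\rho},\qquad \varepsilon\mapsto\varepsilon\,\frac{\sum\hat P^2\rho}{\hat P(0)^2}.$$

The same holds near $(\tilde\sigma,0)$.

Consider two successive steps. Use as coordinates the vector $X=(\rho(z_1),\dots,\rho(z_m))$ and the vector $Y$ consisting of $\varepsilon$ and the $\rho(\lambda)$ with $\lambda\notin Z$. Each coordinate of $Y$ is multiplied by a continuous factor. By (7), its value at $(\sigma,0)$ is $Q(0)^{-2}$ or $Q(\lambda)^2$, which is less than one.

When $Y=0$, orthogonality makes $\hat P\rho$ a nonzero multiple of $1/\chi'$ on $Z$. One step then carries $\rho$ to a multiple of $1/(\chi'^2\rho)$, and two steps restore $\rho$. Hence near $(\sigma,0)$ the double step satisfies

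$$|Y_{\rm new}|\le\gamma|Y|,\qquad |X_{\rm new}-X|\le C|Y|,$$

with constants $\gamma<1$ and $C$.

An orbit which starts sufficiently near $(\sigma,0)$ therefore stays near it at the even steps, and $\varepsilon\to0$ geometrically. Such starting points with $\varepsilon>0$ correspond to a nonempty open set of vectors $x^0$. Since $\tan^2\angle(x^i,y_0)=O(\varepsilon)$, the lengths are bounded by Lemma 2, and $|\eta^i|=|x^i|\tan\vartheta_i$ tends to zero geometrically. Finally, $\vartheta_i<\pi/4$ throughout if the neighborhood is small. The other relative characteristic vectors are orthogonal to $x^{i+1}$, so our choice is the one with the shortest $\eta^i$. This proves the theorem.

**5. The bands.** Let $E_m$ be the set of $\xi\in(-1,1)$ such that $|Q(\xi)|=1$ for some $Q$ admissible for the whole interval $[-1,1]$.

For such a $Q$, the interior points $z_j$ are double zeros of $1-Q$. Thus $Q=1-W$, where

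$$W=c\,(1-\lambda^2)\prod_{j=1}^{m-1}(\lambda-z_j)^2,\qquad c>0,\quad -1=z_0<z_1<\dots<z_m=1.\tag{8}$$

By Rolle's theorem, any polynomial (8) has exactly one critical point $u_j$ in each $(z_{j-1},z_j)$, and this is a nondegenerate maximum. Put $M_j=W(u_j)$. Then $1-W$ is admissible exactly when $1\le M_j\le2$ for all $j$.

We use a theorem of Davis [5]; see also [6]. *Given $N-1\ge2$ real numbers whose successive differences are nonzero and alternate in sign, there is a real polynomial of degree $N$ which has $N-1$ real critical points and takes these values at them, in order. It is unique up to an increasing affine change of variable.*

Apply this to $M_1,0,M_2,\dots,0,M_m$, and move the two outer zeros to $\pm1$. We see that $(c,z_1,\dots,z_{m-1})\mapsto M=(M_1,\dots,M_m)$ is a continuous bijection onto $(0,\infty)^m$, as is obvious for $m=1$. By invariance of domain it is a homeomorphism. Hence the *bands*

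$$B_{2j}=\{z_j: M\in[1,2]^m\},\qquad B_{2j-1}=\{u_j: M\in[1,2]^m,\ M_j=2\}$$

are closed intervals, and $E_m=B_1\cup\dots\cup B_{2m-1}$.

For $m=1$ we have $E_1=\{0\}$. For $m=2$, differentiation gives $z_1=2u_1-1/u_1$, $u_1u_2=-1/2$, and

$$\frac{M_1}{M_2}=\frac{16u_1^2(1-u_1^2)^3}{(4u_1^2-1)^3}.$$

This ratio is $1$ at $u_1=-1/\sqrt2$. It is $2$ at $u_1\approx-0.6773$, where $z_1\approx0.1219$. By symmetry we obtain the intervals given in §1.

For general $m$ we shall represent $\sqrt W$ by an amplitude and a phase, as is done for the Bernstein–Szegő polynomials [14, §2.6]. In the rest of this section $\mathrm i=\sqrt{-1}$. For $\pi/2m\le\phi\le\pi-\pi/2m$ put

$$\kappa(\tau)=\cot\frac{\phi-\tau}2+\cot\frac{\phi+\tau}2=\frac{\sin\phi}{\sin\frac{\phi+\tau}2\,\sin\frac{\phi-\tau}2},$$

$$J=\{\tau\in[0,\pi]:|\tau-\phi|\ge1/(2m)\}.$$

On $J$ the function $\kappa$ has the sign of $\phi-\tau$, and $|\kappa|\le2\pi/|\tau-\phi|$. Direct integration gives

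$$\int_J|\kappa|\,d\tau=2\log\Bigl(\frac{\sin^2\phi}{\sin^2(1/(4m))}-1\Bigr)\le4\log(4.05\,m\sin\phi).\tag{9}$$

**LEMMA 4.** *Let $H$ be a real polynomial of degree less than $2m$, with $H(1)>0$ and with no zero in the closed unit disc. Suppose $R(\tau)=|H(e^{\mathrm i\tau})|^2$ satisfies $1\le R\le2$. Put $L=\log(R/\sqrt2)$, and let $\alpha(\tau)$ be the continuous argument of $H(e^{\mathrm i\tau})$ with $\alpha(0)=0$. Then, for $\pi/2m\le\phi\le\pi-\pi/2m$,*

$$\Bigl|4\pi\alpha(\phi)-\int_JL\kappa\,d\tau\Bigr|\le1.68,\qquad |\alpha(\phi)|\le\frac{\log2}{2\pi}\log(14\,m\sin\phi).$$

*Proof.* The function $\alpha$ is conjugate to the even function $L/2$. Hence $4\pi\alpha(\phi)$ is the principal value of $\int_0^\pi L\kappa\,d\tau$. We have $|L|\le\frac12\log2$. Applying (5) to $R-3/2$ gives

$$R'^2\le4m^2(R-1)(2-R)\le m^2R^2/2,$$

so that $|L'|\le m/\sqrt2$.

On the interval omitted from $J$, the first cotangent in $\kappa$ contributes at most

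$$\int_0^{1/(2m)}|L(\phi-t)-L(\phi+t)|\,\frac2t\,dt\le\sqrt2.$$

The second is bounded there by $m/(\pi/2-1/4)$, and contributes less than $0.263$. This proves the first inequality. The second follows from (9), since $4.05\exp\bigl(1.68/(2\log2)\bigr)<14$.

**THEOREM 3.** *The bands have the following properties.*

(a) *$B_k$ contains $-\cos(k\pi/2m)$. The least and greatest points of $E_m$ are $\mp\cos(\pi/2m)$.*

(b) *If $-\cos\phi\in B_k$, then*

$$\Bigl|m\phi-\frac{k\pi}2\Bigr|\le\frac{\log2}{2\pi}\log(14\,m\sin\phi).\tag{10}$$

*Consequently $E_m$ omits every zero $-\cos\phi$ of the Chebyshev polynomial $T_{2m}$ for which $m\sin\phi\le88$. For $m\le88$ the bands are disjoint.*

(c) *There is an absolute constant $C_0$ such that every point $-\cos\phi$ with $m\sin\phi\ge C_0$ is interior to a band.*

*Proof.* The polynomial $T_{2m}$ is admissible. This fact, Lemma 3 with $\delta=0$, and symmetry give (a).

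To prove (b), let $1-W$ be admissible. By (8), $W(-\cos\phi)=f(\phi)^2$, where $f$ is a sine polynomial of degree $m$ with $f'(0)>0$. In each period $f$ has $2m$ simple zeros. They interlace with its $2m$ extrema, whose values alternate in sign and have modulus between $1$ and $\sqrt2$. The term in $e^{-\mathrm im\phi}$ cancels from $f'/m+\mathrm if$, so

$$f'(\phi)/m+\mathrm if(\phi)=e^{\mathrm im\phi}\,\overline{H(e^{\mathrm i\phi})},\tag{11}$$

where $H$ is real, of degree less than $2m$, and $H(1)>0$.

By (5), $R=f^2+f'^2/m^2\le2$. Suppose $R(\phi_0)<1$ at some point. Subtract from $f$ the sinusoid of frequency $m$ which has the same value and derivative at $\phi_0$. Its amplitude is less than one, so the difference changes sign $2m$ times in a period. The difference also has a multiple zero, which is impossible in degree at most $m$. Hence $R\ge1$.

Let $\psi$ be the continuous argument of (11), with $\psi(0)=0$. By the interlacing, $\psi=k\pi/2$ at the angle of the $k$th of the points $u_1,z_1,u_2,\dots,u_m$, and $\psi$ increases by $2m\pi$ over a period. Thus $H(e^{\mathrm i\phi})$ has winding number zero, and $H$ has no zero in the disc. Lemma 4 applies with $\alpha=m\phi-\psi$, and in view of (a) it gives (10).

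At a zero of $T_{2m}$, the left side of (10) is at least $\pi/4$. The right side is smaller than $\pi/4$ when $m\sin\phi\le88$, because $\log1232<7.117$ and $\pi^2/(2\log2)>7.119$. These zeros separate the points named in (a), and (b) follows.

To prove (c), fix $\phi$ with $m\sin\phi\ge2$. Let $b$ be the even periodic function equal to $1$ on $[0,\phi)$ and to $-1$ on $(\phi,\pi]$. Its Fejér mean $b_m$ of degree $m$ satisfies

$$|b_m|\le1,\qquad b_m(\tau)-b(\tau)=O\Bigl(\frac1{m|\tau-\phi|}\Bigr)\quad(0\le\tau\le\pi).$$

Here and below the implied constants are absolute. For $-1\le t\le1$ put $R_t=(3+tb_m)/2$. By the Fejér–Riesz theorem [14, §1.2], this positive cosine polynomial equals $|H_t(e^{\mathrm i\tau})|^2$, where $H_t$ is real, has degree at most $m$, has no zero in the closed disc, and satisfies $H_t(1)>0$. Let $\alpha_t$ and $L_t$ be as in Lemma 4, and put

$$\psi_t(\tau)=m\tau-\alpha_t(\tau),\qquad f_t(\tau)=\operatorname{Im}\bigl(e^{\mathrm im\tau}\,\overline{H_t(e^{\mathrm i\tau})}\bigr)=\sqrt{R_t}\,\sin\psi_t.$$

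Then $f_t$ is a sine polynomial of degree $m$, so it has at most $m-1$ zeros in $(0,\pi)$. Since $\psi_t$ runs from $0$ to $m\pi$, it takes each of the values $\pi,\dots,(m-1)\pi$ exactly once in $(0,\pi)$, and takes no other multiple of $\pi$ there. Between consecutive zeros, the maximum of $f_t^2$ lies in $[1,2]$. Thus $f_t^2=W(-\cos\tau)$ with $1-W$ admissible, and

$$\psi_t(\tau)=j\pi,\quad 0<\tau<\pi,\qquad\text{implies}\qquad-\cos\tau\in B_{2j}.\tag{12}$$

Now $L_{\pm1}=\pm\frac12(\log2)\,b+O\bigl(1/(m|\tau-\phi|)\bigr)$, and $b\kappa=|\kappa|$. The error term contributes $O(1)$ to the integral over $J$. Lemma 4 and the equality in (9) therefore give

$$\alpha_{\pm1}(\phi)=\pm\frac{\log2}{2\pi}\log(m\sin\phi)+O(1).$$

If $m\sin\phi$ exceeds a suitable absolute constant, there is an integer $j$ such that $\psi_1(\tau)<j\pi<\psi_{-1}(\tau)$ at $\tau=\phi$, and hence at all nearby $\tau$. Since $\psi_t$ is continuous in $t$, (12) shows that $-\cos\tau\in B_{2j}$ for all these $\tau$. This proves (c).

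**6. The main theorem.** Suppose the least and greatest characteristic values of $A$ are $-1$ and $1$. By the *mesh* of $A$ we mean the greatest difference between the angles of consecutive characteristic values.

**THEOREM 4.** *Fix $m\ge1$ and $r\ge1$. Let $K$ be a compact subset of $(-1,1)\setminus E_m$, and let $K'$ be a compact subset of the union of the interiors of the bands. There is a $\delta_0>0$ such that the following hold for every real symmetric matrix with extreme characteristic values $\pm1$ and mesh less than $\delta_0$.*

(a) *With $s=m+1$, no characteristic value in $K$ is accessible.*

(b) *With $s=m+1$, every characteristic value in $K'$ is accessible. The choice of the shortest $\eta^i$ gives geometric convergence to its characteristic vector from a nonempty open set of initial vectors.*

(c) *With $s=m+r$ and $r$ values retained, for almost every $x^0$ there is no chain whose retained values satisfy (2) and tend to distinct limits one of which lies in $K$.*

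*Proof.* By Lemma 2, statement (a) follows from the case $r=1$ of (c). Suppose (c) fails for a sequence of matrices whose mesh tends to zero. Lemma 1 and Theorem 1 then give points $\xi_l\in K$ and polynomials $Q_l$ with $|Q_l(\xi_l)|\ge1$. Each $Q_l$ is admissible for a set $S_l$ which omits at most $r$ points of the spectrum.

The sets $S_l$ become dense in $[-1,1]$. Interpolation at $2m+1$ well separated points of $S_l$ shows that the coefficients of $Q_l$ are bounded. Pass to a subsequence along which $Q_l\to Q$ and $\xi_l\to\xi\in K$, and along which the points $z_j$ and the zeros between them converge. Then $|Q|\le1$ on $[-1,1]$ and $|Q(\xi)|=1$. The limiting points $z_j$, at which $Q=1$, are separated by zeros of $Q$. They are therefore distinct, and $Q$ has degree $2m$. Thus $Q$ is admissible for $[-1,1]$ and $\xi\in E_m$, a contradiction.

To prove (b), it suffices by compactness to let $K'$ be a closed interval interior to one band $B_k$. If $k=2j$, let $\mathcal M=(1,2)^m$. If $k=2j-1$, let $\mathcal M$ consist of those $M$ with $M_j=2$ and all other coordinates in $(1,2)$. In either case $\mathcal M$ is convex and is dense in the set of parameters defining $B_k$. Hence $\mathcal M$ contains a closed segment along which the $k$th critical point of $W$ passes from strictly left of $K'$ to strictly right of $K'$. Fix this segment.

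Let $\lambda_*\in K'$ be a characteristic value. Put $S=\Lambda\setminus\{\lambda_*\}$, and let $d(z)$ be the distance from $z$ to $S$. Replace (8) by

$$\hat W=c\,(1-\lambda^2)\prod_{l=1}^{m-1}\bigl[(\lambda-z_l)^2-d(z_l)^2\bigr].$$

This polynomial is nonnegative on $S$. It vanishes at $\pm1$ and at a point of $S$ nearest to each $z_l$. It depends continuously on $M$, and it tends to $W$ as the mesh tends to zero, uniformly on the segment and in $\lambda_*$. We take the mesh sufficiently small in what follows.

If $k=2j$, choose $M$ on the segment so that $z_j=\lambda_*$. Exactly one factor of $\hat W(\lambda_*)$ is then negative. The maximum of $\hat W$ between two consecutive zeros just named lies in $(1,2)$. Hence $Q=1-\hat W$ is admissible for $S$, and $Q(\lambda_*)>1$.

If $k=2j-1$, then $W$ attains its maximum on $[-1,1]$ only at $u_j$, and this maximum is nondegenerate. So $\hat W$ also has a single maximum point, which is close to $u_j$ and depends continuously on $M$. Choose $M$ on the segment so that this point is $\lambda_*$. The number $\gamma=\max_S\hat W$ is close to $2$ and is less than $\hat W(\lambda_*)$. Hence $Q=1-2\hat W/\gamma$ is admissible for $S$, and $Q(\lambda_*)<-1$.

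In both cases Theorem 2 applies, and the proof is finished.

We note three consequences, in each of which the mesh is taken sufficiently small once $s$ and the point considered have been fixed.

First, consider a characteristic value at distance $d$ from an end of the spectrum, where $0<d\le1$. By Theorem 3 it is inaccessible when

$$s-1<\frac{\pi}{2\arccos(1-d)},$$

and accessible when $s-1\ge C_0/\sqrt d$. The dimension needed is thus of exact order $d^{-1/2}$, whereas $s=2$ suffices at the end itself.

Second, enlarging the subspace can destroy accessibility. The point $\sin(\pi/28)\approx0.112$ is interior to the middle band of $E_2$, and it is a zero of $T_{14}$. Characteristic values near it are accessible with $s=3$ but not with $s=8$.

Third, the gaps are caused by restarting from a relative characteristic vector. The subspaces themselves contain suitable vectors. For any $\lambda_*\in\Lambda$, the iteration $x^{i+1}=[4-(A-\lambda_*)^2]x^i$ uses only the span of $x^i,Ax^i,A^2x^i$, and it converges geometrically in direction to $\pm y_{\lambda_*}$ whenever $x^0(\lambda_*)\neq0$.
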